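# Homogeneous Exponential Random Graph Models Are Hard to Sample and to Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the complexity of exponential random graph models (ERGMs) whose statistics are a fixed list of subgraph counts. These models are routinely called intractable, but the existing hardness theorem for ERGMs needs a separate parameter for every pair of vertices. We prove hardness with a constant number of parameters. On directed graphs, counts of stars suffice, so that the probability of a graph depends only on its degrees. There is no efficient sampler unless NE ⊆ BPE, and the log-partition function can be efficiently approximated if and only if E = NE. Maximum likelihood estimation from observed graphs is #P₁-complete. On undirected graphs, counts of trees of diameter at most four make sampling hard. For these statistics, approximating the limiting free energy of Chatterjee and Diaconis is NEXP-complete, and is therefore unconditionally impossible in polynomial time.

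## 1 Introduction

Exponential random graph models (Frank and Strauss 1986; Wasserman and Pattison 1996) are a standard class of probabilistic models for networks. One chooses a few patterns, such as edges, stars and triangles, and makes the log-probability of a graph a linear function of their counts. The coefficients are learned from data, usually by maximum likelihood. Such a model is *homogeneous*: it treats all vertices alike, and its number of parameters does not grow with the graph.

Learning is difficult in practice because the normalising constant is a sum over all graphs. One remedy is to sample with a Markov chain. Another, proposed by Chatterjee and Diaconis (2013), is to use the limit for large graphs, which is the value of a variational problem.

Little has been proved about whether the difficulty is inherent. Bhamidi, Bresler and Sly (2011) show that local Markov chains can mix exponentially slowly, which says nothing about other algorithms. Bannister, Devanny and Eppstein (2014) prove that sampling and normalisation are NP-hard for *heterogeneous* ERGMs. Their reduction writes an input graph into the model, using one weight per pair of vertices. A homogeneous model has no such weights, and to our knowledge its complexity has remained open. We give three results that close this gap.

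First, we prove hardness for a fixed list of directed stars (Theorem 2). This is a homogeneous Markov graph model in the sense of Frank and Strauss, without triangle terms. Its statistics see the degrees of each vertex but not the identities of its neighbours. We show that extremal values of these statistics nevertheless give vertices unique addresses and determine the arcs between them.

Second, we treat undirected graphs, with a fixed list of trees of diameter at most four (Theorem 9). This construction survives passage to the limit. It shows that the Chatterjee–Diaconis problem is NEXP-complete, and that sampling is hard already for parameters of size $n^{\gamma}$ in their scaling, for any $\gamma>0$.

Third, we show that maximum likelihood estimation in the star model is #P₁-complete (Theorem 12). The reduction only uses data sets that consist of actual graphs and for which the estimate exists.

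Section 2 fixes notation and the problem that we reduce from. Sections 3, 4 and 5 present the three results, and Section 6 discusses their limits. The longer proofs are in the appendix.

**Related Work.** The closest results, besides that of Bannister et al., concern lifted inference. Jaeger (2015) proves lower bounds under the assumption E ≠ NE, and Beame et al. (2015) and Kuang et al. (2025) prove #P₁-hardness. Their models are also homogeneous, but they use many relations and formulas that inspect several of them on the same tuple. We have one relation and only stars or trees. Bresler, Gamarnik and Shah (2014) and Montanari (2015) prove hardness of estimation from sufficient statistics when the number of parameters grows. Rinaldo, Fienberg and Zhou (2009) study when ERGM estimates exist, using exhaustive enumeration of small graphs.

We use several known techniques. That counts of two-arc patterns single out linear orders is classical for tournaments (Kendall and Babington Smith 1940). Funk and Kojelis (2026) prove such a characterisation for arbitrary directed graphs using the Gale–Ryser theorem. Lemma 3 consists of extremal facts of this kind. Tight Gale–Ryser conditions also drive hardness proofs in discrete tomography, where all margins are part of the input (Chrobak and Dürr 2001). Section 4 forces identities by sums of squares, as in the theory of finitely forcible graphons (Lovász and Szegedy 2011). Hatami and Norin (2011) show that exact density inequalities are undecidable when the patterns are part of the input. Hardness with the system size as the only input is known for translation-invariant tilings (Gottesman and Irani 2009).

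## 2 Preliminaries

We write $[i,j]$ for an interval of integers when its elements are used as indices or degrees.

**Graphs.** Graphs have no loops. In a directed graph, two vertices form a *mutual pair* if both arcs between them are present. An arc whose reverse is absent is *one-way*. The *degree triple* $(a_v,b_v,c_v)$ of a vertex $v$ counts its one-way outgoing arcs, its one-way incoming arcs and its mutual pairs. A *star* has a centre and at least one leaf, and each leaf is joined to the centre by an outgoing arc, an incoming arc, or both. A star with $i,j,l$ leaves of these three kinds has
$$\sum_v (a_v+c_v)^i(b_v+c_v)^jc_v^l$$
homomorphisms into $G$.

**ERGMs.** A *model* is a fixed list of graphs $F_1,\dots,F_k$. Let $s(G)\in\mathbb N^k$ be the vector of their homomorphism counts in $G$. For $\theta\in\mathbb R^k$, the distribution on graphs with vertex set $[1,n]$ is
$$P_{n,\theta}(G)=e^{\theta\cdot s(G)}/Z_n(\theta).$$
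The *count table* $C_n(z)$ is the number of such graphs with $s(G)=z$. It has polynomially many entries in $n$.

The directed model $\mathcal S_K$ consists of all stars with at most $K$ leaves, up to isomorphism. If $f$ is a polynomial of degree at most $K$, then $\sum_v f(a_v,b_v,c_v)$ is, for each $n$, an affine function of its statistics. The undirected model $\mathcal T_K$ consists of all trees with at most $K$ vertices and diameter at most four.

A *weak sampler* is a randomised polynomial-time algorithm that receives $n$ and an integer parameter vector, both in unary. Its output must be within total variation distance $1-1/n$ of the corresponding distribution.

**Complexity Classes.** E, NE and BPE are deterministic, nondeterministic and bounded-error randomised time $2^{O(L)}$ on inputs of length $L$. The class #P₁ consists of the #P functions with unary input.

Let $\mathcal U$ be the following nondeterministic polynomial-time machine. On input $1^\ell$, it reads the binary expansion of $\ell$ as a nondeterministic machine, a word and a binary time bound. It then simulates that machine path by path. Every NE language reduces to
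$$L_{\mathcal U}=\{\ell\text{ in binary}:\mathcal U\text{ accepts }1^\ell\}$$
with linear growth in length. Hence deciding $L_{\mathcal U}$ in time polynomial in $\ell$ gives E = NE, and doing so with randomness gives NE ⊆ BPE. By the same encoding, $L_{\mathcal U}$ is NEXP-complete, and counting the accepting paths of $\mathcal U$ is #P₁-complete.

**Rules.** A *rule* consists of an alphabet $\Sigma$ with $|\Sigma|\ge3$, subsets $\Sigma_1,\Sigma_2\subseteq\Sigma$, and a set $\Theta$ of triples $\tau=(\tau_0,\tau_1,\tau_2)\in\Sigma^3$ with $\tau_0\ne\tau_1$ and $\tau_0\ne\tau_2$. Given $m\ge2$ and $T>2m$, put $\delta_1=1$ and $\delta_2=m$. A *solution* is a word $x_0\dots x_{T-1}$ such that, for all $j\in[0,T-1]$ and $i\in\{1,2\}$,
$$(x_j,x_{j+\delta_1},x_{j+\delta_2})\in\Theta\qquad\text{and}\qquad x_j\in\Sigma_i\iff j<\delta_i .$$
Subscripts are read modulo $T$. The usual tableau construction gives the following (Appendix A).

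**Lemma 1.** *There are a rule and constants $e,e'$ such that, for all large $\ell$, the solutions for $m=(2\ell)^e$ and $T=m^{e'}$ are in bijection with the accepting paths of $\mathcal U$ on $1^\ell$.*

We fix this rule. Constants may depend on it, and $\ell$ is always assumed to be sufficiently large.

## 3 ERGMs on Directed Graphs

Our first theorem concerns models in which only degrees matter.

**Theorem 2.** *There is a constant $K$ with the following properties.*

1. *$\mathcal S_K$ has no weak sampler unless NE ⊆ BPE.*
2. *Fix $r\ge2$. Given $n$ and $\theta\in\mathbb Z^k$ in unary, one can approximate $\log Z_n(\theta)$ for $\mathcal S_K$ within $\pm n^r$ in polynomial time if and only if E = NE.*

The proof rests on three inequalities. In each, equality determines an incidence structure from numerical data.

**Lemma 3.**

1. *In a directed graph on $M$ vertices, $\sum_v a_v^2\le\sum_{i<M}i^2$. Equality holds exactly for strict linear orders.*
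2. *Let $X_0,\dots,X_{N-1}$ be subsets of an $N$-element set with $|X_i|=N-i$, and let $v$ lie in $a_v$ of them. Then $\sum_v a_v^2\le\sum_{i\le N}i^2$. Equality holds exactly when $X_0\supset X_1\supset\cdots$.*
3. *A set of $c$ positive integers has sum at least $c(c+1)/2$. Equality holds exactly for $[1,c]$.*

*Proof.* Among any three vertices, at most one has one-way arcs to both others. Thus
$$\sum_v a_v^2=2\sum_v\binom{a_v}2+\sum_v a_v\le2\binom M3+\binom M2=\sum_{i<M}i^2,$$
with equality exactly for tournaments without a cyclic triple. For the second claim,
$$\sum_v a_v^2=\sum_{i,j}|X_i\cap X_j|\le\sum_{i,j}\min(N-i,N-j)=\sum_{i\le N}i^2.$$
The third claim is immediate. ∎

We apply these facts in turn. The first arranges some vertices, the *marks*, in a line. The second gives each of a further set of vertices, the *tokens*, a different out-degree, which serves as its address. The third makes a token of mutual degree $c$ adjacent to exactly the top $c$ marks. Each token thereby selects a position on the line, and the degrees of the marks record how many tokens select each position. All other vertices are *pads*, which serve to fix the number of marks.

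Let $q=2|\Sigma|$, and let $p>|\Theta|$ be coprime to $q$. Number the pairs $(i,\sigma)\in\{1,2\}\times\Sigma$ by $\langle i,\sigma\rangle\in[1,q]$, and the triples $\tau\in\Theta$ by $\langle\tau\rangle\in[1,|\Theta|]$. Put
$$N=qT,\qquad M=N+p(T+1),\qquad n=M^{22},\qquad u=n-M-N.$$

**Definition 4.** A vertex with degree triple $(a,b,c)$ is

- a *pad* if $(a,b,c)=(M,0,0)$;
- a *lower mark* if $b=n-1-2a$ and $c=0$;
- an *upper mark* if $b=n-1-N-a$ and $pc=q(a-N-r)$ for some $r\in[0,2p]$;
- a *token* if $(a,b,c)=(qj+\langle i,\sigma\rangle,\ 0,\ p(j+h)+\langle\tau\rangle)$ for some $j\in\mathbb Z$ and some $i,\sigma,\tau,h$ satisfying one of
  - $h=0$ and $\tau_i=\sigma$,
  - $h=\delta_i$, $\tau_0\ne\sigma$ and $\tau_0\notin\Sigma_i$,
  - $h=\delta_i-T$, $\tau_0\neq\sigma$ and $\tau_0\in\Sigma_i$.

A graph on $n$ vertices is *admissible* if every vertex has one of these types and satisfies $a\le M^3$.

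Because $p$ and $q$ are coprime, the listed triples are exactly the integer points of one point and a constant number of lines. This is how polynomials of bounded degree will express congruences. In particular, $q$ divides $c$ for every mark, while $p$ does not divide $c$ for any token.

**Definition 5.** An *encoding* of a solution $x$ has $u$ pads, marks numbered $0,\dots,M-1$, and a token $(j,i,\sigma)$ for each $j\in[0,T-1]$, $i\in\{1,2\}$ and $\sigma\in\Sigma$. Its arcs are the following.

- Each pad has one-way arcs to all marks.
- Each mark has one-way arcs to all smaller marks.
- The token $(j,i,\sigma)$ has one-way arcs to the lowest $qj+\langle i,\sigma\rangle$ marks.
- This token forms mutual pairs with the highest $pj'+\langle(x_{j'},x_{j'+\delta_1},x_{j'+\delta_2})\rangle$ marks. Here $j'=j$ if $x_{j+\delta_i}=\sigma$, and $j'=(j+\delta_i)\bmod T$ otherwise.

Each solution has $n!/u!$ encodings on the vertex set $[1,n]$, and an encoding determines its solution.

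For an admissible graph with set of marks $R$ and set of tokens $B$, define
$$\Phi_1=\sum_{i<M}i^2-\sum_{R}a_v^2,\qquad \Phi_2=|R|+|B|-M-N,\qquad \Phi_3=\sum_{i\le N}i^2-\sum_B a_v^2,$$
$$\Phi_4=\sum_B c_v-\sum_R c_v,\qquad \Phi_5=\sum_R(M-a_v)c_v-\sum_B\frac{c_v(c_v+1)}2 .$$
Let $\Lambda=M^9$ and $\Phi=\sum_{i=1}^5\Lambda^{5-i}\Phi_i$. The individual terms can be negative. However, once the number of marks is correct, each term is nonnegative provided that the earlier ones vanish. Appendix B uses this to prove the central lemma.

**Lemma 6.** *Every encoding is admissible and has $\Phi=0$. Every other admissible graph has $\Phi\ge1$.*

It remains to replace the case distinctions by one polynomial.

**Proposition 7.** *There is a constant $K$ such that, in time polynomial in $\ell$, one can compute a polynomial $f$ of degree at most $K$ with the following property. The function $H(G)=\sum_v f(a_v,b_v,c_v)$ satisfies $|H|\le1/4$ on encodings, and $H\ge3/4$ on all other graphs with $n$ vertices. The coefficients of $f$ are rational, with numerators and a common denominator of magnitude $M^{O(1)}$.*

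*Proof.* Write $\Phi=\Phi_0+\sum_R\varphi_R(a_v,c_v)+\sum_B\varphi_B(a_v,c_v)$, where $\Phi_0$ does not depend on the graph and $\varphi_R,\varphi_B$ are quadratic polynomials.

Each line or point in Definition 4 is the zero set of a sum of squares of integer affine forms. Let $P$ be the product of these sums. Then $P=0$ on triples that have a type, and $P\ge1$ on all other integer triples.

Next take the product of the integer affine forms in $(a,c)$ that define the token lines. It is nonzero at $(M,0)$. Dividing by this value gives a polynomial $\pi$ that is $0$ on tokens and $1$ on pads.

Choose an integer constant $C$ such that $|\Phi_0|$, $|\varphi_R|$ and $|(1-\pi)\varphi_B|$ are at most $M^C$ whenever $0\le a,c\le n$. Put $D=C+24$, $\chi=(1-b/n)^D$ and
$$f=\frac{\Phi_0}n+(1-\chi)\varphi_R+\chi(1-\pi)\varphi_B+M^DP+\Big(\frac a{M^2}\Big)^{D}.$$

The last two terms are nonnegative, and $0\le\chi\le1$. If $G$ is not admissible, one of these two terms is at least $M^D$ at some vertex. Hence $H\ge M^D-(n+1)M^C\ge1$.

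If $G$ is admissible, then $\chi=1$ on tokens and pads, and $\chi\le M^{-D}$ on marks. The sum of the first three terms over all vertices is then within $2nM^{C-D}\le1/8$ of $\Phi$. So $H\ge\Phi-1/8$. On an encoding all $a_v$ are at most $M$, and the last two terms contribute at most $nM^{-D}\le1/8$. Lemma 6 finishes the proof. ∎

*Proof of Theorem 2.* Let $\lambda\ge8n^r$, where $r\ge 2$, be a polynomially bounded multiple of the common denominator. There are an integer vector $\theta$ and a known constant $h_0$ with $-\lambda H=\theta\cdot s+h_0$.

If a solution exists, the graphs that are not encodings have total probability at most $2^{n^2}e^{-\lambda/2}\le e^{-n^2}$. A weak sampler then returns a graph with $H\le1/4$ with probability at least $1/(2n)$. If no solution exists, it never does. Repeating the sampler decides $L_{\mathcal U}$ in randomised time polynomial in $\ell$. This proves the first claim.

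Similarly, $\log Z_n(\theta)+h_0$ is at least $-\lambda/4$ if a solution exists, and at most $n^2-3\lambda/4$ otherwise. The gap exceeds $2n^r$, so an approximation algorithm gives E = NE.

Conversely, the set of pairs $(n,z)$ with $C_n(z)>0$, written in binary, is in NE. If E = NE, we can list all such $z$ in time polynomial in $n$. The largest value of $\theta\cdot z$ among them is within $n^2$ of $\log Z_n(\theta)$. ∎

**Remark 8.** The last argument works for every fixed model, so the assumption E ≠ NE is necessary for any lower bound of this kind. Moreover, the count table is advice of polynomial size. Approximating $\log Z_n$ in a fixed model therefore cannot be NP-hard unless NP ⊆ P/poly.

## 4 ERGMs on Undirected Graphs

The second part of Theorem 2 has no analogue for undirected stars. The maximum of $\sum_v f(\deg v)$ over all graphs on $n$ vertices can be found in polynomial time (Deza et al. 2018), and it approximates $\log Z_n$ within $n^2$. Slightly deeper trees restore hardness, even in the limit of large graphs.

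A *graphon* is a symmetric measurable function $W$ from the unit square to the unit interval. The density of $F$ in $W$ is $t(F,W)=\int\prod_{vv'\in E(F)}W(y_v,y_{v'})\,dy$. A finite graph is identified with its adjacency graphon. In this section we use the usual scaling
$$P_{n,\beta}(G)\propto\exp\Big(n^2\sum_i\beta_i\,t(F_i,G)\Big).$$
Chatterjee and Diaconis (2013, Theorem 3.1) prove that $n^{-2}$ times the log-partition function converges to the *free energy*
$$\psi(\beta)=\sup_W\Big(\sum_i\beta_i\,t(F_i,W)+S(W)\Big),$$
where $S(W)=-\frac12\iint\big(W\log W+(1-W)\log(1-W)\big)$. Note that $0\le S\le1$.

**Theorem 9.** *There is a constant $K$ such that the following hold for $\mathcal T_K$.*

1. *Given $\beta\in\mathbb Z^k$ and $y\in\mathbb Z$ in binary, distinguishing $\psi(\beta)\ge y+1$ from $\psi(\beta)\le y$ is NEXP-complete. In particular, no polynomial-time algorithm approximates $\psi$ within $\pm1/3$.*
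2. *For every $\gamma>0$, there is no weak sampler for $P_{n,\beta}$ on inputs with $\|\beta\|_1\le n^\gamma$, unless NE ⊆ BPE.*

Single vertices are invisible in the limit, so we represent each position of a solution by a set of measure $w=1/(2T)$. Its degree stores the position and the symbol. Put
$$Q=T^2,\qquad\varepsilon=T^{-5},\qquad\xi=T^{-70},\qquad d_*=\tfrac12+5w.$$
Let $\kappa$ assign distinct powers of two to the symbols. A nonzero difference $\kappa(\sigma')-\kappa(\sigma)$ then determines both $\sigma$ and $\sigma'$. Position $j$ with symbol $\sigma$ will have degree $d_*-\varepsilon(Qj+\kappa(\sigma))$. Define
$$\Delta_i(\sigma,\sigma')=Q\big(\delta_i-T\cdot\mathbf 1[\sigma'\in\Sigma_i]\big)+\kappa(\sigma')-\kappa(\sigma).$$
For a point $v$ of a graphon, let $d(v)=\int W(v,v')\,dv'$ and $\mu_l(v)=\int W(v,v')\,d(v')^l\,dv'$. Thus $\mu_0=d$.

**Definition 10.** A *cross* is a tuple $X=(\sigma,\sigma_1^+,\sigma_2^+,\sigma_1^-,\sigma_2^-)$ with $(\sigma,\sigma_1^+,\sigma_2^+)\in\Theta$ and $\sigma_1^-,\sigma_2^-\ne\sigma$. Its five *offsets* are $0$, $\Delta_i(\sigma,\sigma_i^+)$ and $-\Delta_i(\sigma_i^-,\sigma)$ for $i=1,2$. It is *final* if $\sigma_1^+\in\Sigma_1$. Its *defect* is
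$$V_X=\sum_{l=0}^{12}\Big(\mu_l-w\sum_{\Delta}(d-\varepsilon\Delta)^l-(d-5w)(3/4)^l\Big)^2,$$
where $\Delta$ ranges over its offsets. For a final cross we add the term $\big(d-d_*+\varepsilon(Q(T-1)+\kappa(\sigma))\big)^2$.

The five offsets are distinct integers. Zero defect says that the neighbours of $v$ have mass $w$ at each of five prescribed degrees, and otherwise have degree $3/4$. Let $g-1$ be the number of crosses, and set
$$V=(d-3/4)^2\prod_XV_X,\qquad U(W)=\int d(v)\,dv+T^3\xi^{-2g}\int V(v)\,dv.$$

The integral of a monomial $\mu_{l_1}\cdots\mu_{l_h}$ is the density of a tree whose root has $h$ children, which in turn have $l_1,\dots,l_h$ children. Hence $U$ is a linear combination of the densities in $\mathcal T_K$, for a constant $K$. Its coefficients have numerators and a common denominator of magnitude $T^{O(1)}$, and can be computed in time polynomial in $\log T$. Appendix C proves that $U$ has a constant gap.

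**Proposition 11.** *If a solution exists, then some graphon has $U\le0.63$. Otherwise every graphon has $U\ge0.69$.*

*Proof of Theorem 9.* Let $\lambda$ be $100$ times the common denominator, and define $\beta$ by $\sum_i\beta_it(F_i,\cdot)=-\lambda U$. If a solution exists, then $\psi(\beta)\ge-0.63\lambda$. Otherwise $\psi(\beta)\le1-0.69\lambda$. Taking $y=-0.66\lambda$ reduces $L_{\mathcal U}$ to the first problem in time polynomial in $\log\ell$. Since P ≠ NEXP, there is no polynomial-time algorithm.

For membership in NEXP, evaluate a nearly optimal graphon at $n$ independent uniform points. This gives a graphon with $n$ equal steps, and changes the objective by $O((1+\|\beta\|_1)/n)$ in expectation. Rounding its values to multiples of $1/n$ costs a further $O((\|\beta\|_1+\log n)/n)$. It therefore suffices to guess such a graphon, with $n$ a large constant multiple of $1+\|\beta\|_1$, and to evaluate its objective within $1/10$.

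For the second claim, choose $n=T^{O(1)}$ so large that $\|\beta\|_1\le n^{\min(\gamma,1/2)}$. The expected densities of an $n$-vertex graph sampled from $W$ are within $O(1/n)$ of those of $W$. So if a solution exists, some graph has $U\le0.64$. The graphs with $U\ge0.69$ then have total probability at most $2^{n^2}e^{-0.05\lambda n^2}\le e^{-n^2}$. If no solution exists, every graph has $U\ge0.69$. Evaluating $U$ on repeated outputs of a weak sampler decides $L_{\mathcal U}$. ∎

## 5 Learning ERGMs from Data

Suppose that we observe graphs on $n$ vertices whose statistics have mean $\mu$. The maximum likelihood estimate (MLE) maximises $\theta\cdot\mu-\log Z_n(\theta)$. It exists exactly when $\mu$ lies in the relative interior of the polytope $\Pi_n=\operatorname{conv}\{z:C_n(z)>0\}$. If $\Pi_n$ has full dimension, the MLE is the unique $\theta$ with $\mathbb E_\theta s=\mu$ (Barndorff-Nielsen 1978).

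**Theorem 12.** *Let $K$ be as in Proposition 7.*

1. *Given a list of graphs and a precision $1^h$, computing the MLE in $\mathcal S_K$ within $2^{-h}$ is #P₁-complete under polynomial-time Turing reductions. This holds under the promise that the MLE exists and is unique.*
2. *Given $1^n$ and a rational vector $\mu$, existence of the MLE in $\mathcal S_K$ can be decided in polynomial time if and only if E = NE.*

For the first claim we cannot use encodings as data, since finding one is itself hard. Appendix D shows that estimates computed from very simple data already reveal the whole model.

**Proposition 13.** *For every fixed $K$, the count table of $\mathcal S_K$ can be computed in time polynomial in $n$ with an MLE oracle. Every query is a list of graphs for which the MLE exists and is unique.*

*Proof of Theorem 12.* View $H$ as an affine function of $z=s(G)$. By Proposition 7, the number of solutions is
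$$\frac{u!}{n!}\sum_{z:\,H(z)\le1/4}C_n(z).$$
Lemma 1 and Proposition 13 now give #P₁-hardness. Conversely, $(n,z)$ can be coded as one integer of polynomial magnitude, so the count table is a #P₁ function. Given the table, the likelihood equations are polynomial equations in the $k$ positive variables $e^{\theta_i}$. As $k$ is fixed, they can be solved to the required precision in polynomial time, by bisection and the quantifier elimination stated in Appendix D.

For the second claim, take the interior point $z_0$ of $\Pi_n$ constructed in Appendix D. Consider each of the polynomially many integer vectors $z\in[0,n^{K+1}]^k$ with $H(z)\le1/4$. Move it slightly towards $z_0$, keeping $H<1/2$, and ask whether the MLE exists at the resulting point. If there is a solution, one of these points is interior to $\Pi_n$. Otherwise $H\ge3/4$ on $\Pi_n$, and none of them is. So a polynomial-time test gives E = NE. If E = NE, we list the support of $C_n$ as in Theorem 2 and use linear programming. ∎

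## 6 Conclusion

Homogeneity does not make ERGMs tractable. Sampling, normalisation and maximum likelihood estimation are hard for one fixed list of directed stars. For one fixed list of undirected trees, sampling is hard and the limiting free energy provably has no polynomial-time approximation.

These are worst-case results. The lists of patterns are long, and the hard parameters grow with $n$. We make no claim about small specifications such as the edge–triangle model, or about a fixed $\beta$ as $n$ grows. Two natural boundary cases also remain open: directed stars without mutual pairs, and undirected trees of diameter three.

## A Proof of Lemma 1

For suitable $e,e'\ge2$, there is a one-tape machine that behaves as follows. It starts on a blank tape of $m$ cells with marked ends, recovers $\ell$ deterministically, and simulates $\mathcal U$ path by path. It never leaves the tape and halts in fewer than $T/m$ steps. We let accepting configurations repeat.

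Arrange the positions in rows of length $m$, one for each configuration. The *data* of a position are:

- its tape letter;
- if the head is there, the state and the next transition;
- four flags, for the first and last row and the first and last column;
- the parities of its row and column.

A symbol consists of the data of a position $j$ and copies of the data at $j\pm1$. Let $\Sigma_2$ be the symbols flagged as first row, and $\Sigma_1$ those flagged as both first row and first column. The relation $\Theta$ imposes the following on $(x_j,x_{j+1},x_{j+m})$.

- The copies in $x_j$ and $x_{j+1}$ agree with each other's data.
- The first-column flags of $x_j$ and $x_{j+m}$ agree.
- The symbol $x_j$ is in the last column exactly if $x_{j+1}$ is in the first. It is in the last row exactly if $x_{j+m}$ is in the first.
- The column parity is even in the first column and changes from $x_j$ to $x_{j+1}$. The row parity is even in the first row and changes from $x_j$ to $x_{j+m}$.
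- The first row is the initial configuration, recorded transitions are legal, and a head in the last row is accepting.
- Outside the last row, the letter and state of $x_{j+m}$ result from the data and copies in $x_j$.

The conditions on $\Sigma_1$ and $\Sigma_2$ make all flags correct. The parities are consistent because $m$ and $T/m$ are even, and they ensure $\tau_0\ne\tau_1,\tau_2$. Solutions are thus exactly the tableaux of accepting paths. ∎

## B Proof of Lemma 6

**Encodings.** In an encoding, pads and tokens have the types of those names. Mark $a$ has $b=n-1-a-\min(a,N)$, and the marks $a<N$ are lower marks.

For $a\ge N$, write $M-a=pj+y$ with $j\in[0,T]$ and $y\in[1,p]$. The mutual degree $c$ of mark $a$ is the number of tokens with mutual degree at least $M-a$. Each value of $j'$ in Definition 5 is used by $2+2(|\Sigma|-1)=q$ tokens, all of the same mutual degree. So $c=q(T-j-\iota)$ for some $\iota\in\{0,1\}$. This gives $pc=q(a-N-r)$ with $r=p-y+p\iota\in[0,2p]$, and $a$ is an upper mark. The graph is therefore admissible, and all five $\Phi_i$ vanish by inspection.

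Since $\Phi$ is an integer, it remains to show that an admissible graph with $\Phi\le0$ is an encoding. Let $\nu=|R|+|B|$.

**There are $M$ marks.** Every vertex has $a\le M^3$ and $c=O(M^3)$. Hence $\Phi_3,\Phi_4,\Phi_5\ge-\nu M^7$. Also $\Phi_2\ge\nu-2M$, and so
$$0\ge\Phi\ge\Lambda^4\Phi_1+\Lambda^3(\nu/2-2M).\tag{1}$$
Marks have $n-3M^3\le b\le n$, and all other vertices have $b=0$. From $\sum_v b_v=\sum_v a_v\le nM^3$ we get $|R|\le2M^3$. Thus $\Phi_1\ge-2M^9$, and (1) gives $\nu\le4M+4M^{18}$.

All but $\nu$ vertices have $a=M$. Using $\sum_v a_v=\sum_v b_v$ again,
$$n\,\big||R|-M\big|\le\nu M^3+6M^6<n .$$
Hence $|R|=M$.

**The marks are ordered.** Every one-way arc ends in a mark, so Lemma 3(1) gives $\Phi_1\ge0$. Now (1) yields $\Lambda\Phi_1\le2M$ and $\nu\le4M$. Thus $\Phi_1=0$, and the marks form a strict linear order. We name each mark by its value of $a$.

We also obtain $\Phi_3,\Phi_4,\Phi_5\ge-4M^8$. Since $\Lambda=M^9$ and $\Phi\le 0$, the first nonzero term among $\Phi_2,\dots,\Phi_5$ cannot be positive. We show in turn that each is nonnegative, and hence zero.

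**The tokens have addresses.** Every pad points to all marks, and mark $M-1$ has $b\le u$. There are therefore at most $u$ pads, which means $\Phi_2\ge0$. So there are exactly $u$ pads and $N$ tokens.

Mark $a$ receives $M-1-a$ one-way arcs from marks and $u$ from pads. From tokens it thus receives $N-a$ if it is a lower mark, and none if it is an upper mark. The former requires $a\le N$. The latter requires $a\ge N$, because $c\ge0$.

Lemma 3(2) now gives $\Phi_3\ge0$, and so equality holds. Each $a\in[1,N]$ is the one-way out-degree of exactly one token, and this token points to the lowest $a$ marks. If $a=qj+\langle i,\sigma\rangle$, we name it $(j,i,\sigma)$.

**The tokens select positions.** No mutual pair contains a pad or two marks. Hence $\Phi_4$ is twice the number of mutual pairs of tokens, and there are none. Therefore
$$\Phi_5=\sum_{v\in B}\Big(\sum_{\text{marks }a\text{ mutual with }v}(M-a)-\frac{c_v(c_v+1)}2\Big).$$
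By Lemma 3(3), $\Phi_5\ge0$. Equality means that each token $v$ forms mutual pairs with exactly the top $c_v$ marks.

For $c\in[1,M]$, the number of tokens with $c_v\ge c$ is thus the mutual degree of mark $M-c$, which is divisible by $q$. Taking differences, the number of tokens with $c_v=c$ is divisible by $q$ too.

**The selections form a solution.** Say that a token *selects* $(j,\tau)$ if its mutual degree is $pj+\langle\tau\rangle$. By Definition 4, only the following tokens can do so, for $i=1,2$:

- the token $(j,i,\tau_i)$;
- if $\tau_0\notin\Sigma_i$, the tokens $(j-\delta_i,i,\sigma)$ with $\sigma\ne\tau_0$;
- if $\tau_0\in\Sigma_i$, the tokens $(j-\delta_i+T,i,\sigma)$ with $\sigma\ne\tau_0$.

This list has $q$ entries. So if $(j,\tau)$ is selected at all, every token on the list exists and selects it. Their existence implies $j\in[0,T-1]$, and that $\tau_0\in\Sigma_i$ exactly when $j<\delta_i$.

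Two selected pairs with the same $j$ would need $2(|\Sigma|-1)>|\Sigma|$ of the tokens $((j-1)\bmod T,1,\cdot)$, which is impossible. As there are $qT$ tokens, each $j\in[0,T-1]$ has exactly one selected triple $\tau^j$.

Among the tokens $(j,i,\sigma)$, the one with $\sigma=\tau^j_i$ selects position $j$. All those with $\sigma\ne\tau_0^{j+\delta_i}$ select position $(j+\delta_i)\bmod T$. A token selects only once, so $\tau_i^j=\tau_0^{j+\delta_i}$. Hence $x_j=\tau_0^j$ defines a solution, and the graph encodes it. ∎

## C Proof of Proposition 11

**From a solution to a graphon.** Let $x$ be a solution and put $z_j=Qj+\kappa(x_j)$. Partition the unit interval into sets $B_0,\dots,B_{T-1}$ of measure $w$ and a set $A$ of measure $1/2$.

Put $W=1$ between $B_j$ and each of $B_j,B_{j\pm1},B_{j\pm m}$, and $W=0$ between all other pairs of these sets. Between $B_j$ and $A$ put $W=1-2\varepsilon z_j$, which is $1-O(T^{-2})$. On $A\times A$ choose the constant, close to $1/2$, that gives points of $A$ degree $3/4$.

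Points of $B_j$ have degree $d_*-\varepsilon z_j$. They have zero defect for the cross that $x$ displays at $j$. Thus $V=0$ everywhere, and $U=5/8+O(1/T)\le0.63$.

For the converse, suppose that $U(W)<0.69$. We extract a solution.

**Good points.** Call $v$ *good* if $V(v)\le\xi^{2g}$. By Markov's inequality, the other points have measure at most $T^{-3}$. Since $\int d<0.69$, some good point has degree below $0.7$.

Let $v$ be good with $d(v)\le0.71$. One of the $g$ factors of $V(v)$ is at most $\xi^2$, and it is not the first. Fix a cross $X$ with $V_X(v)\le\xi^2$, and call it the cross of $v$.

Put $\eta=T^{-8}$. The *window* at $y$ is the set of points whose degree is within $\eta$ of $y$.

*Claim.* For every offset $\Delta$ of $X$, the window at $d(v)-\varepsilon\Delta$ has measure at least $w-11T^{-3}$. If $X$ is final, the window at $3/4$ has measure at least $1/2-O(T^{-2})$.

To prove this, let $\rho$ be the image of the measure $W(v,v')\,dv'$ under $d$. Let $y_1,\dots,y_5$ be the numbers $d(v)-\varepsilon\Delta$, with weights $w_i=w$. Let $y_6=3/4$, with weight $w_6=d(v)-5w$. The $y_i$ have absolute value at most $1$ and are at least $\varepsilon$ apart. For $l\le12$, the $l$-th moment of $\rho$ is within $\xi$ of $\sum_iw_iy_i^l$. Consider
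$$R_i(y)=\Big(1-\frac{(y-y_i)^2}{\eta^2}\Big)\prod_{h\ne i}\Big(\frac{y-y_h}{y_i-y_h}\Big)^2 .$$
This polynomial has degree $12$, equals $1$ at $y_i$, and vanishes at the other $y_h$. The absolute values of its coefficients sum to $O(T^{66})$. Hence $\int R_i\,d\rho\ge w_i-T^{-3}$.

Within distance $\eta$ of $y_i$ we have $R_i\le(1+T^{-3})^{10}$, and elsewhere $R_i\le0$. As $W\le1$, the window at $y_i$ has measure at least $w_i-11T^{-3}$. If $X$ is final, the additional term in its defect gives $w_6=1/2-O(T^{-2})$. This proves the claim.

**Following the first direction.** By the claim, the window at $d(v)-\varepsilon\Delta_1(\sigma,\sigma_1^+)$ contains a good point. Choose one and call it the *successor* of $v$. Start at a good point of degree below $0.7$ and take successors. Each step changes the degree by $O(T^{-2})$, so it stays below $0.71$ for $5T$ steps.

If a cross is not final, the next step lowers the degree by at least $\varepsilon Q/2$. If none of the first $3T$ crosses were final, the windows at the degrees of these $3T$ points would be disjoint. By the claim with $\Delta=0$, their total measure would exceed $1$. So we reach a point $v_{-1}$ with a final cross, and the window at $3/4$ has measure at least $1/2-O(T^{-2})$.

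Let $v_0,\dots,v_{T-1}$ be the next $T$ points. Adding up the offsets and errors of the steps, $(d_*-d(v_j))/\varepsilon$ is within $O(T^{-2})$ of an integer $z_j$ with
$$z_j\equiv Qj+O(T)\pmod{QT}.\tag{2}$$
The windows at $d(v_0),\dots,d(v_{T-1})$ are therefore disjoint. Together with the window at $3/4$, they cover all but a set of measure $O(T^{-2})$.

**Reading off the word.** Let $\Delta$ be an offset of the cross of $v_j$. The window at $d(v_j)-\varepsilon\Delta$ has measure at least $w-11T^{-3}$ and is disjoint from the window at $3/4$. It must therefore meet the window at some $d(v_l)$. Since $z_j$, $z_l$ and $\Delta$ are integers, $z_j+\Delta=z_l$. The index $l$ is determined by (2).

Write the cross of $v_j$ as $(x_j,x^+_{j,1},x^+_{j,2},x^-_{j,1},x^-_{j,2})$, with $j$ read modulo $T$. Applying the last observation at $j$ and at $j+\delta_i$ gives
$$\Delta_i(x_j,x^+_{j,i})=z_{j+\delta_i}-z_j=\Delta_i(x^-_{j+\delta_i,i},\,x_{j+\delta_i}).\tag{3}$$
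Reducing modulo $Q$ shows that the two nonzero differences of $\kappa$-values in (3) are equal. Hence $x^+_{j,i}=x_{j+\delta_i}$, and $(x_j,x_{j+1},x_{j+m})\in\Theta$ for every $j$.

Summing (3) over $j$ for $i=1$ shows that exactly one $x_j$ lies in $\Sigma_1$. Rotate the indices so that it is $x_0$. Then
$$z_j=z_0+Qj+\kappa(x_j)-\kappa(x_0)\qquad\text{for }j\in[0,T-1].$$
Substituting this into (3) for $i=2$ shows that $x_{j+m}\in\Sigma_2$ exactly when $j+m\ge T$. Thus $x$ is a solution. ∎

## D Proof of Proposition 13

We use quantifier elimination over the reals (Basu, Pollack and Roy 2006, Theorem 14.16). Consider a formula with a bounded number of variables and of integer polynomials, of degree at most $d$ and coefficient length at most $h$. In time polynomial in $d$ and $h$, one can compute an equivalent quantifier-free formula. It has $d^{O(1)}$ polynomials, of degree $d^{O(1)}$ and coefficient length $hd^{O(1)}$. This has two consequences.

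- (a) If the formula defines a single nonzero real number, its absolute value lies between $2^{-hd^{O(1)}}$ and $2^{hd^{O(1)}}$.
- (b) If it defines a set of measure zero, this set lies in the zero set of a nonzero polynomial of degree $d^{O(1)}$.

**The data.** The homomorphism count of a graph is its injective count plus injective counts of smaller graphs. Injective counts are triangular with respect to inclusion. Hence the $k$ statistics are linearly independent, and we can fix graphs $G_1,\dots,G_k$ whose vectors $s(G_i)$ are linearly independent.

Adding isolated vertices does not change star counts. For large $n$ we may therefore regard the $G_i$ as graphs on $n$ vertices. Let $G_0$ be the empty graph. The vectors $s(G_0),\dots,s(G_k)$ span a full-dimensional simplex in $\Pi_n$, and we let $z_0$ be its barycentre.

Let $Y$ be a sufficiently large polynomial in $n$. For each $y\in[1,Y]^k$, take $y_i$ copies of $G_i$, and add copies of $G_0$ until there are $kY+1$ graphs. The mean $\mu_y$ of this list is interior to the simplex, so its MLE $\theta_y$ exists and is unique.

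Put $Z(x)=\sum_zC_n(z)x^z$, where $z$ ranges over $I=[0,n^{K+1}]^k$. The coordinatewise exponential $x_y$ of $\theta_y$ is the unique positive solution of
$$x_i\,\partial_iZ(x)=\mu_{y,i}\,Z(x)\qquad(i\in[1,k]).\tag{4}$$

**The estimates determine the table.** Let $Z'$ be an integer polynomial with exponents in $I$ that satisfies (4) at every $x_y$. Then
$$R_i=Z\,\partial_iZ'-Z'\,\partial_iZ$$
vanishes at every $x_y$.

Suppose that $R_i$ is not the zero polynomial. Its positive zeros form a null set, and so does their image under the smooth map $x\mapsto(x_j\partial_jZ/Z)_j$. By (b), this image lies in a hypersurface of degree $n^{O(1)}$, with a bound that does not depend on $Y$ or $Z'$. But the image contains all $\mu_y$, which form a linear copy of the grid $[1,Y]^k$. This is impossible once $Y$ exceeds the degree.

Hence all $R_i$ vanish, and $Z'/Z$ is constant. In other words, let $A$ be the real matrix with entries
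$$A_{(y,i),z}=(z_i-\mu_{y,i})\,x_y^z .$$
Then $AC_n=0$, and every integer vector in the kernel of $A$ is proportional to $C_n$.

**Finite precision suffices.** Put $L=2^{|I|+n^2+1}$. For an integer vector $v$ with $\|v\|\le L$, each entry of $Av$ is defined through (4) by a formula with boundedly many variables and with polynomial degree and coefficient length. By (a), there is $h=n^{O(1)}$ such that either $Av=0$ or $\|Av\|\ge2^{-h}$.

Let $\Gamma=2^{h+2}L$. By (a) again, the $\theta_y$ are polynomially bounded. Polynomially many bits from the oracle therefore give a rational matrix $\tilde A$ with $\|\tilde A-A\|\le1/\Gamma$ in operator norm.

The lattice $\{(v,\Gamma\tilde Av):v\in\mathbb Z^I\}$ contains a nonzero vector of length at most $2^{n^2+1}$, given by $v=C_n$. The algorithm of Lenstra, Lenstra and Lovász (1982) finds, in polynomial time, a nonzero lattice vector within a factor $2^{|I|}$ of the shortest. Its first component $v$ satisfies
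$$\|v\|\le L\qquad\text{and}\qquad\|Av\|\le 2L/\Gamma<2^{-h}.$$
So $Av=0$, and $v$ is proportional to $C_n$. The identity $\sum_zC_n(z)=2^{n(n-1)}$ fixes the factor. ∎
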